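# A Converse to the Rule of Signs for Radial Basis Function Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which radial basis functions obey a rule of signs when centers and widths are free. A univariate network with $k$ Gaussian or inverse multiquadric units is known to change sign at most $2k$ times. We show that no other twice continuously differentiable kernel vanishing at infinity has this property: with any other kernel, four units produce ten changes of sign. The number four cannot be lowered. It follows that the Vapnik-Chervonenkis (VC) dimension equals $2k+1$ for Gaussians and inverse multiquadrics and is at least $2k+1+\lfloor k/4\rfloor$ for all remaining kernels. We also obtain the corresponding classification of sigmoids and lower bounds for network sizes.

## 1 Introduction

A rule of signs limits the oscillation of a sum in terms of its summands, regardless of their size. Schmitt (2002a) carried Descartes' rule over from polynomials to radial basis function (RBF) neural networks. His weak rule says that a univariate network with a bias and $k$ Gaussian units of equal width has at most $2k$ zeros. This is the smallest bound one can hope for, since $k$ narrow bumps of any shape cross a level $2k$ times. By a theorem of Kalai et al. (2010), the bound survives when the widths are set free, although the network then has $3k+1$ parameters.

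The Gaussian is not alone in this respect. Duan (2026) and Oliveira (2026) recently proved a conjecture of Gabrielov et al. (2007) on potentials of point charges, and their theorem gives the same bound for the inverse multiquadrics $(1+x^2)^{-\alpha}$ with $\alpha>0$. Binyamini et al. (2026) independently obtained the sharp bound on zeros for $\alpha\ge 1/2$. All these proofs rest on a partial differential equation that the particular kernel happens to satisfy. They say nothing about other kernels.

We ask which kernels obey the rule, and show that the known examples are the only ones. For every other even $C^2$ function vanishing at infinity, some network with four units has ten changes of sign. No positivity, monotonicity, or rate of decay is assumed. The theorem covers, for instance, $\operatorname{sech}x$, $e^{-x^4}$, and all Matérn and Wendland kernels of class $C^2$. Thus the rule for four units implies the rule for any number of units. We also show that the rule for three units does not. The closest earlier classification we know of concerns translates of a fixed width. There the integrable kernels obeying Descartes' rule are, up to sign, the Pólya frequency functions, which depend on infinitely many parameters (Schoenberg, 1950, 1951). With free widths, a single shape parameter remains. These results and their analogue for sigmoids are proved in Section 2.

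The Vapnik-Chervonenkis (VC) dimension of univariate Gaussian networks with a bias and equal widths is $2k+1$ (Schmitt, 2002a), and by the bound above, free widths do not increase it. We show that Gaussians and inverse multiquadrics are exactly the kernels of least VC dimension, and that they are separated from all others by a gap of at least $\lfloor k/4\rfloor$. This is done in Section 3. Section 4 draws a consequence for the size of networks that simulate one another.

We consider a single input node throughout. With more inputs, the VC dimension of Gaussian networks is already superlinear (Schmitt, 2002b). On the line, exact values are available, so that the influence of the kernel can be isolated.

## 2 Kernels that Obey the Rule of Signs

**Definition 1.** *A* kernel *is an even function $\varphi\in C^2(\mathbb R)$ that tends to $0$ at infinity and is not identically zero. A* sigmoid *is an odd function $\varphi\in C^2(\mathbb R)$ that tends to $1$ at $+\infty$. In either case, a* $\varphi$-network with $k$ units *is a function*

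$$f(x)=w_0+\sum_{i=1}^k w_i\,\varphi\Big(\frac{x-c_i}{\sigma_i}\Big)$$

*with real bias $w_0$, real weights $w_i$, real centers $c_i$, and widths $\sigma_i>0$. The* Gauss–Student kernels *are the functions $ae^{-bx^2}$ and $a(1+bx^2)^{-\alpha}$, where $a\ne0$ and $b,\alpha>0$.*

**Definition 2.** *The* number of changes of sign *$S(f)$ is the supremum of all $m$ for which there are points $x_0<\dots<x_m$ with $f(x_{i-1})f(x_i)<0$ for $1\le i\le m$. If the points are required to be positive, we write $S_+(f)$.*

Three simple facts will be used repeatedly.

- **(F1)** Upper bounds for $S$ and $S_+$ are preserved under pointwise limits.
- **(F2)** If $g-t$ changes sign at most once on an interval for every real $t$, then $g$ is monotone there.
- **(F3)** Let $\varphi$ be a kernel and $\varphi(s)\ne0$. The unit $\varphi(s+(x-a)/\sigma)/\varphi(s)$ converges pointwise to $1$ as $\sigma\to\infty$, and to the indicator function of $\{a\}$ as $\sigma\to0$. For small $\sigma$ we call it a *spike* at $a$.

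The following statement collects the known results whose converse we seek.

**Theorem 1 (Kalai et al., 2010; Duan, 2026; Oliveira, 2026).** *Let $\varphi$ be a Gauss–Student kernel and $f$ a $\varphi$-network with $k\ge1$ units. Then $S(f)\le 2k$. If the bias is zero, then $S(f)\le2k-2$.*

*Proof.* Kalai et al. show that a nontrivial linear combination of $k$ Gaussians with pairwise different widths has at most $2k-2$ zeros. By (F1), the bound on $S$ holds for arbitrary widths. By (F3), a bias is a limit of one further unit.

Duan (Theorem 2.1) and Oliveira (Theorem 1) show that a nonconstant function $\sum_{i=1}^k\zeta_i((x-a_i)^2+b_i^2)^{-\alpha}$, with $\alpha,b_i>0$ and real $\zeta_i,a_i$, has at most $2k-1$ critical points. By Rolle's theorem it takes every value at most $2k$ times. If it has zeros, it also has a critical point beyond the outermost zero on either side. Hence it has at most $2k-2$ zeros. □

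### 2.1 From Changes of Sign to a Differential Equation

In this subsection, $\varphi$ is either a kernel with $\varphi(0)=1$ or a sigmoid. Thus $\varphi$ tends to $1$ at one end of $(0,\infty)$ and to $0$ at the other. For $u\in\mathbb R$ and $h>0$ put

$$\varphi_u(x)=\varphi(e^ux),\qquad T_h\varphi(x)=\frac{\varphi(x+h)+\varphi(x-h)}2,\qquad \theta=x\frac{d}{dx}.$$

We call $\varphi_u$ a *dilate* of $\varphi$. Note that $\partial_u\varphi_u=\theta\varphi_u$. A *symmetric network with $k$ units* is a linear combination of $k$ dilates, or of one function $T_h\varphi$ and $k-2$ dilates. It has zero bias and the same parity as $\varphi$. We shall need only the following part of the rule of signs.

**(R)** *For $1\le k\le4$, every symmetric network $f$ with $k$ units satisfies $S_+(f)\le k-1$.*

**Lemma 2.** *The functions $\theta^j\varphi_u$, for $j\in\{0,1,2\}$ and $u\in\mathbb R$, are linearly independent on $(0,\infty)$.*

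*Proof.* The function $\psi(t)=\varphi(e^t)$ is bounded and has different limits at $\pm\infty$. A nontrivial finite relation $\sum a_{j,u}\psi^{(j)}(t+u)=0$ implies $P\hat\psi=0$ in the sense of tempered distributions. Here $P(\xi)=\sum a_{j,u}(i\xi)^je^{iu\xi}$ is a nonzero entire function. Hence $\hat\psi$ vanishes on a punctured neighborhood of $0$.

Convolve $\psi$ with a Schwartz function of integral $1$ whose Fourier transform is supported sufficiently close to $0$. The result has spectrum in $\{0\}$. It is therefore a bounded polynomial, that is, a constant. But it has the same limits at $\pm\infty$ as $\psi$, a contradiction. □

The next lemma is due to Gantmacher and Krein (1950) and Schoenberg and Whitney (1951); see also Karp (2017). They state it for functions on a finite ordered set. The form given here follows by restricting to the union of two tuples.

**Lemma 3.** *Let $g_1,\dots,g_n$ be linearly independent real functions on $(0,\infty)$, all of whose linear combinations satisfy $S_+\le n-1$. Then the nonzero determinants $\det(g_j(x_i))$ with $0<x_1<\dots<x_n$ all have the same sign.*

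We call this sign the *orientation* of $(g_1,\dots,g_n)$.

The derivatives of $\varphi$ need not converge at infinity, but their averages do. Fix a smooth function $\omega\ge0$ with support in $(1,2)$ and integral $1$, and let $\langle g\rangle_R=\int g(Ry)\omega(y)\,dy$. Integration by parts shows that, as $R\to\infty$,

$$\langle\varphi\rangle_R\to\varphi(\infty),\qquad \langle x\varphi'\rangle_R\to0,\qquad \langle x^2\varphi''\rangle_R\to0,\qquad\langle\varphi''\rangle_R\to0. \tag{1}$$

We come to the main step. Three coalescing units generate the space spanned by $\varphi$, $\theta\varphi$, and $\varphi''$. A fourth unit can add a change of sign near $0$ if it is narrow, and near $\infty$ if it is wide. These two possibilities have opposite orientations, so a linear dependence must occur at some width in between.

**Theorem 4.** *If (R) holds, then there is a real polynomial $Q$ of degree at most two such that $\varphi''=Q(\theta)\varphi$ on $(0,\infty)$.*

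*Proof.* For $\mathbf p=(a,b,w,u)\in\mathbb R^4$ and $h>0$ define

$$F_h(\mathbf p)=\frac2{h^2}\Big(T_h\varphi-\big(1+\tfrac12ah^2\big)\varphi_{bh^2/2}\Big)-w\varphi_u,\qquad F_0(\mathbf p)=\varphi''-a\varphi-b\,\theta\varphi-w\varphi_u .$$

For each $x$, the value $F_h(\mathbf p)(x)$ and its gradient with respect to $\mathbf p$ are continuous in $(h,\mathbf p)$, including at $h=0$. For $h>0$, the function $F_h(\mathbf p)$ is a symmetric network with four units, and with three units if $w=0$. Put

$$\rho_u=\frac{\varphi_u-\varphi-u\,\theta\varphi}{u^2}\quad(u\ne0),\qquad \rho_0=\tfrac12\theta^2\varphi ,$$

so that $\rho_u(x)$ is continuous in $u$. From (R) and (F1) we obtain, for all $u\in\mathbb R$,

$$S_+\le2\ \text{ on }\operatorname{span}(\varphi,\theta\varphi,\varphi''),\qquad S_+\le3\ \text{ on }\operatorname{span}(\varphi,\theta\varphi,\varphi'',\rho_u).$$

*Step 1: There is some $u$ with $\varphi''\in\operatorname{span}(\varphi,\theta\varphi,\rho_u)$.*

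Suppose not. By Lemmas 2 and 3, the triple $(\varphi,\theta\varphi,\varphi'')$ has an orientation $\delta$, and each quadruple $(\varphi,\theta\varphi,\varphi'',\rho_u)$ has an orientation $\varepsilon(u)$. A nonzero determinant keeps its sign under small changes of $u$. Hence $\varepsilon$ is locally constant, and so constant on $\mathbb R$.

Choose $0<x_1<x_2<x_3$ at which the determinant of the triple is nonzero. Let $F$ be the function in its span with values $1,-1,1$ at these points. Let $z\in\{0,\infty\}$ be either end of the half-line, and let $L=\liminf_{x\to z}F(x)$. Then $L<\infty$, and $L\le0$ if $\varphi(z)=0$. For $z=\infty$ both assertions follow from (1). For $z=0$ they follow from continuity, because $F(0)=0$ when $\varphi$ is a sigmoid.

We claim that there are $M>0$, $u\ne0$, and a point $x_0$ between $[x_1,x_3]$ and $z$ such that $H=F-M\varphi_u$ is negative at $x_0$ and has the signs $+,-,+$ at $x_1,x_2,x_3$.

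- If $\varphi(z)=1$, take $M>\max(0,L)$. Next take $u$ such that $M|\varphi_u(x_i)|<1$ for $i=1,2,3$. Since $\varphi_u$ tends to $1$ at $z$, there is a suitable $x_0$ near $z$.
- If $\varphi(z)=0$, take $x_0$ near $z$ with $F(x_0)<1/4$. Then take $M=1/2$ and $u$ such that $1/2<\varphi_u<2$ at all four points.

Let $y_1<\dots<y_4$ be the four points in increasing order. At these points,

$$\det(\varphi,\theta\varphi,\varphi'',H)=-Mu^2\det(\varphi,\theta\varphi,\varphi'',\rho_u).$$

Expand the left side along its last column. The values of $H$ alternate in sign. Each of the four minors is zero or has sign $\delta$, and the one belonging to $x_1,x_2,x_3$ is nonzero. So the left side has the sign of $\delta H(y_4)$. Now $H(y_4)>0$ for $z=0$, whereas $H(y_4)<0$ for $z=\infty$. Thus $\varepsilon$ takes both signs, a contradiction.

*Step 2: No dilate other than $\varphi$ occurs in the relation.*

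If $u=0$ in Step 1, or if the coefficient of $\rho_u$ is zero, the theorem follows. Otherwise $F_0(\mathbf p_0)\equiv0$ on $(0,\infty)$ for some $\mathbf p_0=(a_0,b_0,w_0,u_0)$ with $w_0u_0\ne0$. We show that this is impossible.

The partial derivatives of $F_0$ at $\mathbf p_0$ are $-\varphi$, $-\theta\varphi$, $-\varphi_{u_0}$, and $-w_0\theta\varphi_{u_0}$. By Lemma 2 there are four positive points $t_1,\dots,t_4$ at which their determinant is nonzero. For all small $h$, the implicit function theorem yields a zero $\mathbf p(h)$ of the map $\mathbf p\mapsto(F_h(\mathbf p)(t_i))_{i=1}^4$. The Jacobian at $\mathbf p(h)$ is invertible, and $\mathbf p(h)\to\mathbf p_0$ as $h\to0$.

By moving $\mathbf p$ slightly away from $\mathbf p(h)$, we can thus prescribe arbitrary signs at $t_1,\dots,t_4$. If $F_h(\mathbf p(h))$ were nonzero at a fifth positive point, we could produce four changes of sign, contrary to (R). Hence it vanishes on $(0,\infty)$, and by parity and continuity on $\mathbb R$. For all small $h>0$ we therefore have

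$$T_h\varphi=A_h\varphi_{v_h}+B_h\varphi_{u_h},\qquad B_h\ne0, \tag{2}$$

where $v_h\to0$ and $u_h\to u_0$ as $h\to0$.

Now use the identities $2T_hT_h\varphi=T_{2h}\varphi+\varphi$ and $T_h(\varphi_v)=(T_{e^vh}\varphi)_v$. By (2), the function $T_{2h}\varphi+\varphi$ is a combination of dilates with indices near $0$ or near $u_0$. Applying (2) twice, we write $T_hT_h\varphi$ as a combination of three such dilates plus the term

$$B_hB_{h'}\,\varphi_{u_h+u_{h'}},\qquad h'=e^{u_h}h .$$

This term has a nonzero coefficient and an index near $2u_0$. Since $u_0\neq0$, this contradicts Lemma 2 for small $h$. □

### 2.2 The Classification

The differential equation admits solutions with compact support. We exclude them by a direct construction, stated so that it serves for sigmoids as well. We write $t_+=\max(t,0)$.

**Lemma 5.** *Let $\varphi(x)=(1-x^2)_+^\beta$ with $\beta>1$, and let $\Phi(x)=\int_0^x\varphi$. For each of $\varphi$ and $\Phi$ there is a symmetric network with three units and $S_+\ge3$.*

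*Proof.* It suffices to find a linear combination $f$ of $T_h\varphi$ and one dilate of $\varphi$ such that $I(x)=\int_0^xf$ satisfies $S_+(I)\ge3$. Indeed, $I$ is a symmetric $\Phi$-network with three units, and $S_+(f)\ge S_+(I)$ because $I(0)=0$.

For $0<h<1$ substitute $y=2hx/(1-h^2)$ and $v=(1-h^2)/(4h^2)$. Up to a positive factor, $T_h\varphi$ becomes

$$P_v(y)=\tfrac12(1+y-vy^2)_+^\beta+\tfrac12(1-y-vy^2)_+^\beta .$$

So we may work with $f(y)=P_v(y)-w(1-ry^2)_+^\beta$ and $I(y)=\int_0^yf$, where $v,r>0$ and $w$ are free. Put

$$v_1=\frac{\beta-1}2,\qquad v_2=\frac{(2\beta-3)(\beta+1)}{12},\qquad\text{so that}\qquad v_2-v_1=\frac{(2\beta-1)(\beta-3)}{12}.$$

The binomial series gives

$$\Big(\tfrac12(1+t)^\beta+\tfrac12(1-t)^\beta\Big)^{1/\beta}=1+v_1t^2-v_1v_2t^4+O(t^6).$$

Setting $t=y/(1-vy^2)$ and multiplying by $1-vy^2$, we get

$$P_v(y)^{1/\beta}=1-(v-v_1)y^2+v_1(v-v_2)y^4+O(y^6).$$

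For the moment let $v>v_1$, $r=v-v_1$, and $w=1$. Then $f(y)=\gamma y^4+O(y^6)$ with $\gamma=\beta v_1(v-v_2)$. We first choose $v$ such that $\gamma I(y_3)<0$ at some point $y_3>0$.

If $\beta\le3$, then $\gamma>0$. As $v\downarrow v_1$ we have $r\to0$ and hence $\int_0^\infty f\to-\infty$. So any $v$ close to $v_1$ will do.

If $\beta>3$, start with $v=v_2$. The function $P_v$ fails to be $C^\infty$ at two positive points, and $(1-ry^2)_+^\beta$ at only one. Hence $f\not\equiv0$, and $I(y_3)\ne0$ for some $y_3>0$. A small change of $v$ preserves the sign of $I(y_3)$ and gives $\gamma$ the opposite sign.

Now choose $y_2\in(0,y_3)$ with $\gamma I(y_2)>0$. Change $r$ slightly so that the coefficient of $y^2$ in $f$ has the sign of $-\gamma$, while $I$ keeps its signs at $y_2$ and $y_3$. Then $\gamma I(y_1)<0$ for some $y_1\in(0,y_2)$. Finally change $w$ slightly so that $f(0)$ has the sign of $\gamma$, while $I$ keeps its signs at $y_1,y_2,y_3$. Then $\gamma I(y_0)>0$ for some $y_0\in(0,y_1)$. □

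**Theorem 6 (Converse of the RBF Rule of Signs).** *If a kernel $\varphi$ is not a Gauss–Student kernel, then there is a $\varphi$-network $g$ with four units and zero bias such that $S(g)\ge8$.*

*Proof.* Assume that no such network exists. Adding a suitably weighted spike to a nonzero network produces two further changes of sign. Hence $S(f)\le2k-1$ for every network $f$ with zero bias and $k\le4$ units. Even functions satisfy $S\ge2S_+$, so (R) holds.

By (F3), each function $\varphi-t$ is a limit of networks with zero bias and two units. Thus $S_+(\varphi-t)\le1$, and $\varphi$ is monotone on $(0,\infty)$ by (F2). We may therefore assume that $\varphi(0)=1$ and that $\varphi$ is nonnegative and nonincreasing on $[0,\infty)$. Theorem 4 gives $\varphi''=Q(\theta)\varphi$. Let $\kappa$ be the coefficient of $\theta^2$ in $Q$. Our aim is to show that

$$(1-\kappa x^2)\,\varphi'=\lambda x\varphi\quad\text{on }(0,\infty) \tag{3}$$

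for some real $\lambda$. This is the symmetric case of the equation of Pearson (1895).

We need an observation on decay. Let $\chi\in C^1[0,\infty)$ be nonincreasing, with $\chi(0)>0$ and $\chi(\infty)=0$, and suppose that

$$S_+(\theta\chi+t\chi)\le1\quad\text{for all real }t. \tag{4}$$

On the interval where $\chi>0$, the function $p_\chi=-\theta\chi/\chi$ is monotone by (F2). It is nonnegative and vanishes at $0$, so it is nondecreasing. Let $q_\chi\in(0,\infty]$ be its supremum. If $q_\chi>1$, then $\chi(x)=O(x^{-1-\eta})$ for some $\eta>0$. If $q_\chi\le1$, then $x\chi(x)$ is nondecreasing and $\chi$ is positive everywhere.

The observation applies to $\chi=\varphi$, since $\theta\varphi+t\varphi$ is a limit of combinations of two dilates. Write $p=p_\varphi$ and $q=q_\varphi$.

*Case 1: $q>1$.* Write $Q(\theta)=(\theta+1)(\kappa\theta+\lambda)+\mu$. Since $(\theta+1)G=(xG)'$ and $\varphi'(0)=0$, integration yields

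$$(1-\kappa x^2)\varphi'-\lambda x\varphi=\mu\int_0^x\varphi .$$

By the mean value theorem, each interval $[R,2R]$ contains a point where $|\varphi'|\le\varphi(R)/R$. Along these points the left side tends to $0$ as $R\to\infty$. Hence $\mu=0$, and (3) follows.

*Case 2: $q\le1$.* The function $p$ is bounded, nondecreasing, and continuously differentiable. So there are points $x_n\to\infty$ with $\theta p(x_n)\to0$. Along this sequence,

$$\frac{\theta\varphi}{\varphi}\to-q,\qquad \frac{\theta^2\varphi}{\varphi}=p^2-\theta p\to q^2,\qquad \frac{\varphi''}{\varphi}=\frac{(\theta^2-\theta)\varphi}{x^2\varphi}=O(x_n^{-2}). \tag{5}$$

Thus $Q(-q)=0$, and we can write $Q(\theta)=(\kappa\theta+d)(\theta+q)$. Put

$$\chi=(\theta+q)\varphi=(q-p)\varphi,\qquad\text{so that}\qquad\varphi''=(\kappa\theta+d)\chi .$$

The function $\chi\in C^1[0,\infty)$ is nonincreasing, with $\chi(0)=q$ and $\chi(\infty)=0$. It also satisfies (4). To see this, note that $G=\theta\chi+t\chi$ has $G(x_n)/\varphi(x_n)\to0$ by (5). If $G$ had two changes of sign, adding a small multiple of $\varphi$ with suitable sign would create a third. But the resulting function lies in $\operatorname{span}(\varphi,\theta\varphi,\theta^2\varphi)$ and is thus a limit of combinations of three dilates. This contradicts (R).

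Suppose that $q_\chi\le1$. Then $\chi(x)\ge\chi(1)/x$ for $x\ge1$, so by (5) the quotient $\varphi''/\chi=d-\kappa p_\chi$ tends to $0$ along $x_n$. Hence $d=\kappa q_\chi$, and $\varphi''=\kappa(q_\chi-p_\chi)\chi$ does not change sign. This makes $\varphi$ a bounded convex or concave function on $\mathbb R$, and so a constant, which is impossible.

Therefore $q_\chi>1$. Integrating $\varphi''=\kappa(x\chi)'+(d-\kappa)\chi$, we obtain

$$\varphi'-\kappa x\chi=(d-\kappa)\int_0^x\chi .$$

The left side tends to $0$, because $|\varphi'|\le\varphi/x$ and $x\chi\to0$. Hence $d=\kappa$ and $\varphi'=\kappa x\chi$. This is (3) with $\lambda=\kappa q$.

It remains to solve (3). We have $\lambda\ne0$ since $\varphi$ is not constant. For $\kappa=0$ we get $\varphi=e^{\lambda x^2/2}$, and for $\kappa<0$ we get $\varphi=(1-\kappa x^2)^{-\lambda/(2\kappa)}$. As $\varphi$ vanishes at infinity, it is a Gauss–Student kernel in both cases.

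For $\kappa>0$, rescale $x$ so that $\kappa=1$. Then $\varphi=(1-x^2)^\beta$ on $[0,1)$, where $\beta>0$ because $\varphi$ is bounded. By monotonicity $\varphi$ vanishes on $[1,\infty)$, and differentiability at $1$ forces $\beta>1$. Lemma 5 now contradicts (R). □

The excess found in four units can be repeated. Let $Z_\varphi(k)$ denote the supremum of $S(f)$ over all $\varphi$-networks with $k$ units.

**Corollary 7.** *If $\varphi$ is a Gauss–Student kernel, then $Z_\varphi(k)=2k$ for all $k$. For every other kernel, $Z_\varphi(k)\ge2k+2\lfloor k/4\rfloor$ for all $k$.*

*Proof.* A sum of $k$ spikes with a small negative bias has $2k$ changes of sign. With Theorem 1 this gives the first claim.

For the second, let $k=4n+r$ with $0\le r<4$, and take $g$ from Theorem 6. We may assume that $g$ alternates in sign at nine points and is positive at the first and the last. Add up $n$ translates of $g$ and $r$ spikes, all far apart, and subtract a small positive constant. Each translate contributes ten changes of sign and each spike two. □

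### 2.3 Three Units Do Not Suffice

We now show that the number four in Theorem 6 is optimal. The reason is that three points in the plane cannot form a discrete Laplacian, as the following lemma makes precise.

**Lemma 8.** *For every closed disc $D\subset\mathbb C$ there is a constant $C$ with the following property. For all $z_1,z_2,z_3\in D$, all real $a_1,a_2,a_3$, and all $U\in C^2(D)$,*

$$\Big|\sum_j a_jU(z_j)\Big|\le C\,\|U\|_{C^2(D)}\max_{l=0,1,2}\Big|\sum_j a_jz_j^l\Big| .$$

*Proof.* We may assume that the points are distinct and that $U$ is real with norm $1$. Since the $a_j$ are real, it suffices to interpolate $U$ at the three points by the real part of a quadratic polynomial in $z$ with bounded coefficients.

After renumbering and a rigid motion, the two points farthest apart are $z_1=0$ and $z_2=d>0$. Then $z_3=s+it$ with $0\le s\le d$. Subtract from $U$ the affine function of $\operatorname{Re}z$ that agrees with it at $z_1$ and $z_2$. This function has bounded coefficients. By the error formula for linear interpolation, the remainder at $z_3$ is $O(s(d-s)+|t|)$.

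The functions $\operatorname{Im}z$ and $\operatorname{Re}\big(z(d-z)\big)$ vanish at $z_1$ and $z_2$. At $z_3$ they take the values $t$ and $s(d-s)+t^2$. So a bounded multiple of one of them matches the remainder. □

**Theorem 9.** *For all sufficiently small $\delta>0$, the kernel*

$$\varphi^{[\delta]}(x)=\frac1{1+x^2}+\delta\,\frac{1-x^2}{(1+x^2)^2}$$

*satisfies both bounds of Theorem 1 for $k\le3$. It is not a Gauss–Student kernel.*

*Proof.* For $0<\delta<1$ the kernel decays like $x^{-2}$ and has double poles. No Gauss–Student kernel has both properties.

Consider a network $f$ with $k\le3$ units. We may assume that the weights are nonzero and that the points $z_j=c_j+i\sigma_j$ are distinct. Then $f$ is a real rational function with double poles at the $z_j$ and their conjugates. Its principal part at $z_j$ is

$$\frac{a_j}{i(x-z_j)}-\delta\,\frac{a_j\operatorname{Im}z_j}{(x-z_j)^2},\qquad a_j=\tfrac12w_j\sigma_j\in\mathbb R .$$

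The function $f$ has at most $4k$ complex zeros, and at most $4k-2$ if the bias is zero. It therefore suffices to show that, for small $\delta$, at least $k$ of them lie in the open upper half-plane, counted with multiplicity.

Suppose that this fails for networks $f_n$ with $\delta_n\to0$. Pass to a subsequence on which $k$ is constant and the hyperbolic distance between any two of the points $z_j$ converges in $[0,\infty]$. Group the points into clusters, two points being in the same cluster if this limit is finite.

Fix a cluster, say $z_1,\dots,z_m$. The maps $x\mapsto(x-c)/\sigma$ preserve networks and hyperbolic distances, so we may normalize $z_1=i$. The cluster then stays in a fixed closed disc $D$ in the upper half-plane. All other poles eventually leave every compact subset of that half-plane. Write

$$f_n=R_n-\delta_nB_n,\qquad B_n(x)=\sum_{j=1}^m\frac{a_j\operatorname{Im}z_j}{(x-z_j)^2}.$$

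The function $R_n$ is rational, nonzero, and of degree at most $12$. Passing to a further subsequence, we may assume that its zeros and poles converge on the Riemann sphere. Choose a circle $\Gamma$ in the upper half-plane that surrounds $D$ and avoids the limit points. Factoring $R_n$ into linear factors shows that $\max_\Gamma|R_n|\le C_1\min_\Gamma|R_n|$ for large $n$, with $C_1$ independent of $n$.

Inside $\Gamma$, the function $R_n$ has exactly $m$ poles. They are simple, with residues $a_j/i$. The residue theorem gives

$$\Big|\sum_{j=1}^m a_jz_j^l\Big|\le C_2\max_\Gamma|R_n|\qquad(l=0,1,2).$$

The functions $U(z)=\operatorname{Im}z/(x-z)^2$, for $x\in\Gamma$, are bounded in $C^2(D)$. So Lemma 8 yields $\max_\Gamma|B_n|\le C_3\max_\Gamma|R_n|$. Consequently $|\delta_nB_n|<|R_n|$ on $\Gamma$ for large $n$.

By Rouché's theorem, the number of zeros minus the number of poles inside $\Gamma$ is the same for $f_n$ and $R_n$. It is therefore at least $-m$. As $f_n$ has $2m$ poles there, it has at least $m$ zeros.

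These zeros lie within bounded hyperbolic distance of the cluster. Treating the clusters in turn, we obtain disjoint sets of zeros for large $n$, and at least $k$ zeros in all. This is a contradiction. □

### 2.4 Sigmoids

Theorem 4 also classifies the sigmoids whose networks oscillate least. Up to normalization, they include the error function, $\arctan x$, and $x/\sqrt{1+x^2}$.

**Theorem 10 (Rule of Signs for Sigmoids and Its Converse).** *Let $\varphi$ be a sigmoid. If $\varphi'$ is a Gauss–Student kernel, then $Z_\varphi(k)=2k-1$ for all $k\ge1$. Otherwise $Z_\varphi(k)\ge2k-1+2\lfloor k/4\rfloor$ for all $k\geq1$.*

*Proof.* Let $f$ and $g$ be nonzero odd networks with $S_+(f)\ge m$ and $S_+(g)\ge l$. Choose $\varepsilon$ small and of suitable sign, and then $\sigma$ sufficiently small. Since $f(0)=0$ and $g$ is bounded, the network $f(x)+\varepsilon g(x/\sigma)$ has $S_+\ge m+l+1$. We call this operation nesting.

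Nonzero odd functions satisfy $S\ge2S_++1$, so nesting $k$ single units gives $Z_\varphi(k)\ge2k-1$. If $\varphi'$ is a Gauss–Student kernel, Theorem 1 gives the matching bound $S(f)\le S(f')+1\le2k-1$.

Suppose that (R) fails. After nesting with single units if necessary, we have an odd network with four units and $S_+\ge4$. For $k=4n+r$ with $0\le r<4$, nest $n$ copies of it and $r$ single units. The result has $S_+\ge k+n-1$, which gives the stated lower bound.

It remains to show that (R) forces $\varphi'$ to be a Gauss–Student kernel. By Theorem 4,

$$\varphi''=\kappa x^2\varphi''+\lambda x\varphi'+\mu\varphi$$

for some constants, and (1) implies $\mu=0$. Thus $\varphi'$ solves (3). Moreover $\lambda\ne0$, since $\varphi$ is bounded and not constant. If $\kappa\le0$, boundedness of $\varphi$ makes $\varphi'$ a Gauss–Student kernel.

If $\kappa>0$, rescale so that $\kappa=1$. Then $\varphi'=C_1(1-x^2)^\beta$ on $(0,1)$ and $\varphi'=C_2(x^2-1)^\beta$ on $(1,\infty)$, where $\beta\ne0$ and $C_1,C_2$ are not both zero. Continuity of $\varphi'$ gives $\beta>0$. Boundedness of $\varphi$ then gives $C_2=0$, and differentiability of $\varphi'$ gives $\beta>1$. Lemma 5 now contradicts (R). □

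## 3 A Gap for the VC Dimension

We return to kernels. Many changes of sign provide only one dichotomy of a large set, so a bound for the VC dimension needs a further argument.

**Definition 3.** *A function $f$* implements *the dichotomy $(X_0,X_1)$ of a finite set $X\subset\mathbb R$ if $f<0$ on $X_0$ and $f\ge0$ on $X_1$. The* VC dimension *$V_\varphi(k)$ is the supremum of the sizes of those sets all of whose dichotomies are implemented by $\varphi$-networks with $k$ units.*

The proof below extends the argument of Schmitt (2002a, Corollary 7), who covers the smaller class by narrow units and chooses the sign of the bias accordingly.

**Theorem 11.** *If $\varphi$ is a Gauss–Student kernel, then $V_\varphi(k)=2k+1$ for all $k$. For every other kernel and all $k$,*

$$V_\varphi(k)\ge2k+1+\lfloor k/4\rfloor .$$

*Proof.* Suppose that a network implements the alternating dichotomy of $m$ points. After a slight increase of its bias, it has at least $m-1$ changes of sign. Hence $V_\varphi(k)\le Z_\varphi(k)+1$, and the upper bound follows from Theorem 1.

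For a dichotomy $(X_0,X_1)$ and $j\in\{0,1\}$, let $m_j$ be the least number of units in a network $f$ with zero bias such that $f>1$ on $X_j$ and $f<1$ on $X_{1-j}$. Then $f-1$ (for $j=1$) or $1-f$ (for $j=0$) implements the dichotomy. So $k$ units suffice whenever $m_0+m_1\le2k+1$. Spikes show that $m_j\le|X_j|$. This proves $V_\varphi(k)\ge2k+1$ for every kernel.

Next we show that $m_j\le|X_j|-1$ if two neighboring points of $X$ belong to $X_j$. We may assume that $\max\varphi>0$. Fix $t\in(0,\max\varphi)$ and let $s>0$ be the largest solution of $\varphi(s)=t$. Then $\varphi(x)<t$ for $|x|>s$. Choose a unit whose argument equals $-s$ and $s$ at the two neighbors. With a weight slightly above $1/t$, it exceeds $1$ at these points and is below $1$ on the rest of $X$. Spikes take care of the other points of $X_j$.

Now assume that $\varphi$ is not a Gauss–Student kernel. Let $g$ be the network of Theorem 6, and let $Y$ be a set of nine points on which it alternates in sign. We claim that every dichotomy of $Y$ satisfies

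$$m_0+m_1\le8 .$$

If two neighbors are in the same class, this follows from the previous paragraph. Otherwise the dichotomy is alternating. Then a multiple of $g$ serves the class with five points, and four spikes serve the other class.

Let $k=4n+r$ with $0\le r<4$. Form $X$ from $n$ translates of $Y$ and one further block of $2r+1$ points. For each block, each of its dichotomies, and each $j$, fix a network attaining $m_j$. There are finitely many of these networks, they vanish at infinity, and their defining inequalities are strict. If the blocks are far enough apart, networks belonging to different blocks can therefore be added without violating the inequalities. Hence every dichotomy of $X$ satisfies

$$m_0+m_1\le8n+2r+1=2k+1 .$$

Since $|X|=9n+2r+1=2k+1+n$, the proof is complete. □

**Corollary 12.** *For each $k\ge4$, the kernels that minimize $V_\varphi(k)$ are exactly the Gauss–Student kernels. For $k\le3$ there are further minimizers.*

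*Proof.* The first statement is immediate from Theorem 11. Its proof shows that $2k+1\le V_\varphi(k)\le Z_\varphi(k)+1$ for every kernel, so the second statement follows from Theorem 9. □

## 4 Computational Complexity

Schmitt (2002a) used his rules to bound the cost of removing the bias or of making the widths uniform. In the same way we obtain a bound on the cost of changing the kernel. The simulating network may have a bias and arbitrary widths, and it only has to reproduce finitely many classifications.

**Corollary 13.** *Let $\varphi$ be a kernel that is not a Gauss–Student kernel. For every $k$ there are a $\varphi$-network $f$ with $k$ units and a finite set $X$ with the following property. Every network with a Gauss–Student kernel that implements the same dichotomy of $X$ as $f$ has at least $\lfloor5k/4\rfloor$ units. The same size is needed to approximate $f$ on $X$ within a sufficiently small error.*

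*Proof.* By Corollary 7, we can choose $f$ and $X$ such that $|X|=2\lfloor5k/4\rfloor+1$ and $f$ alternates strictly in sign on $X$. Any network implementing this dichotomy has, after a slight increase of its bias, at least $2\lfloor5k/4\rfloor$ changes of sign. Theorem 1 gives the bound. An approximation with error below $\min_X|f|$ implements the same dichotomy. □

## 5 Conclusion

We have shown that the bound of two changes of sign per unit, for arbitrary centers and widths, characterizes Gaussians and inverse multiquadrics. Networks with four units decide whether a kernel obeys the bound, and networks with three units do not. The same kernels minimize the VC dimension, and the primitives of the integrable ones are the sigmoids whose networks oscillate least. The earlier proofs derive the rule of signs from a differential equation. Theorem 4 shows that the rule in turn forces such an equation.

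Two questions remain open. First, some regularity of the kernel is necessary. A network with $k$ units built from the indicator function of $[-1,1]$ also has at most $2k$ changes of sign. We do not know whether continuity can replace the assumption $\varphi\in C^2$. Second, Theorem 11 shows that $\liminf_{k\to\infty}V_\varphi(k)/k$ never lies strictly between $2$ and $9/4$. We have not determined the true size of this gap. In particular, it would be interesting to know whether any kernel gives a value strictly between $2$ and $3$, the number of parameters per unit.
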